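# When Does Adam Leak More Than Muon? A Sharp $\ell_3$ Threshold for Reconstruction from Lazily Trained Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Habani, Refael and Lindenbaum (2026) proposed the optimizer as a control on training-data leakage. Against attacks that invert the KKT conditions, they found Muon the most vulnerable and Adam the least. We study the question against *all* attacks, for a wide two-layer softplus network whose first layer is trained in the lazy regime from a secret Gaussian initialization. The inputs are $n$ random binary vectors in dimension $d$, with $n$ between a constant and a constant fraction of $d$. The loss is piecewise linear, and training takes $o(d)$ full-batch steps of total normalized length $o(\sqrt d)$.

For $\ell_p$ steepest descent we prove an all-or-nothing threshold at all sufficiently large widths. If $2\le p<3$, no attack achieves nonvanishing average correlation with the training inputs. If $3\le p\le\infty$, the checkpoint determines every training input exactly. At polynomial width, Adam with a negligible stability constant leaks every input, while gradient descent, Muon, and Adam with a moderate stability constant prevent reconstruction. The results are information-theoretic: our attack takes exponential time.

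## 1 Introduction

The weights of a trained classifier can be enough to recover its training examples (Haim et al., 2022). Habani et al. (2026) asked whether this risk depends on the optimizer. They extended the attack of Haim et al. to the margin geometries of Muon and Adam and observed the leakage ordering Muon $\succ$ SGD $\succ$ Adam. They attribute Adam's resistance to low *weight-specificity*: its $\ell_\infty$ stationarity target retains only a discrete pattern of the weights.

As those authors note, the failure of one family of attacks is not a privacy guarantee. To establish that the optimizer controls leakage, one needs a single training problem on which one optimizer provably reveals the data and another provably defeats every reconstruction attack. We give such a separation for finite-time training of wide networks, and we locate the exact point between gradient descent and sign descent at which it occurs.

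Here is the heuristic. In a lazily trained network of width $m$, a neuron initialized at $w$ moves by about $\pm m^{-1/2}u(w)$, where the field $u$ depends on the data and the optimizer. The attacker does not know $w$ and sees only the resulting cloud of neurons. The density of this cloud differs from the Gaussian by the relative amount $\pm m^{-1/2}(\langle w,u\rangle-\operatorname{div}u)$. With $m$ neurons, the signal-to-noise ratio is the $L^2$ norm of the bracket. Leakage should therefore stay bounded as $m$ grows when $u$ has a square-integrable derivative.

Steepest descent in $\ell_p$ replaces each gradient entry $g$ by $\operatorname{sign}(g)|g|^{1/(p-1)}$. The derivative of this map is square integrable near zero exactly when $p<3$. For $p\ge3$, training leaves a detectable mark along the hypersurfaces on which a gradient entry vanishes, and these hypersurfaces encode the inputs. Adam begins with a sign step and leaves the same mark. Muon's update is also discontinuous, but only at rank-deficient feature matrices, which a wide network avoids.

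**Our contributions are,** in the setting of Section 2.1:

1. An attack that recovers all training inputs exactly from the final weights, without the initialization, labels or step sizes. It works at polynomial width for $p>3$ and for Adam with a negligible stability constant, and at exponential width for $p=3$ (Section 3).
2. A width-independent information bound. It holds at polynomial width for gradient descent, Muon and stabilized Adam, and at all sufficiently large widths for $2<p<3$ (Section 4).
3. The resulting threshold at $p=3$, and a separation in which Adam leaks more than Muon and gradient descent. For the hinge loss and $n\le d^{1/5}$, the separation holds between networks that all have zero training loss (Section 4.3).

## 2 Related Work

**Provable reconstruction.** Loo et al. (2024) prove recovery at infinite width when the initialization is known. Iurada et al. (2025) and Tansley et al. (2026) treat random features. Shen et al. (2026) treat the KKT equations of polynomial networks, and Tansley and Cartis (2026) treat weight decay toward a known reference. Refael et al. (2025) show that the stationarity equations can have many spurious solutions. These works study equations satisfied by the weights or by their known displacement. We use the distribution of the neurons, and our impossibility result applies to every estimator.

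**The geometry of Adam and Muon.** Gronich and Vardi (2026a) identify the margin biases used by Habani et al. (2026), the work closest to ours. Gronich and Vardi (2026b) show that Adam's bias depends on the step-size schedule, and leave open whether that bias can be exploited for an attack. Our attack does not rely on a limiting bias.

**Randomness without added noise.** Hyland and Tople (2019) study the intrinsic privacy of SGD empirically. Clerico et al. (2025) follow the density of the initialization through deterministic training to obtain generalization bounds. Our information bound uses the same change of variables, in the Gaussian form due to Ramer (1974). The gradient-descent case is a fairly direct application of that method. The main work concerns the non-Lipschitz updates.

**Other borrowed ideas.** The critical exponent $1/2$ for cusps is classical in nonregular estimation (Ibragimov and Has'minskii, 1981). Finding a hidden subspace through Gaussian integration by parts comes from non-Gaussian component analysis (Blanchard et al., 2006). Lemma 2.1 is an easy robust variant of a theorem of Odlyzko (1988), and Lemma 4.3 is a form of a bound of Li (1997).

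### 2.1 Preliminaries: notation and threat model

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\partial_v$ for the derivative along $v$, and $\partial_k$ for the derivative along the basis vector $e_k$. The row span of $X$ is $\operatorname{span}X$.

**Data.** Inputs lie in the cube $\mathcal Q=d^{-1/2}(\{1\}\times\{\pm1\}^{d-1})$, whose constant coordinate provides a bias. The data matrix $X$ has rows $x_1,\dots,x_n$, with $n<d$, and entries $\xi_{ik}/\sqrt d$. The labels are $y_i\in\{\pm1\}$. Let $\mathcal X$ be the set of data matrices satisfying
$$\tfrac12I\preceq XX^\top\preceq2I .$$
Call $X$ *isolated* if its rows are the only points of $\mathcal Q$ within distance $d^{-3}$ of $\operatorname{span}X$.

**Lemma 2.1 (Random datasets).** *There is $c_0>0$ such that, if $n\le c_0d$ and the inputs are independent and uniform on $\mathcal Q$, then $X$ lies in $\mathcal X$ and is isolated with probability $1-e^{-\Omega(d)}$.*

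**Network.** Let $\sigma(z)=\log(1+e^z)$ and
$$f(x;W)=m^{-1/2}\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle).$$
The signs $a_j\in\{\pm1\}$ are fixed and sum to zero. The initialization $W_0$ has the standard Gaussian law $\gamma$ on $\mathbb R^{m\times d}$.

**Loss.** The loss $\ell$ is piecewise linear. Its slope $\lambda=-\ell'$ takes values in a fixed finite set $\Lambda\subset[0,1]$, and $\lambda(q)>0$ for $q\le\log d$. One example is the hinge loss $(\log d-q)_+$. Another is the logistic loss with its slope rounded up to a fixed precision.

Put $A(W)_{ji}=a_j\sigma'(\langle w_j,x_i\rangle)/\sqrt m$. The negative gradient of the summed loss at step $t$ is
$$G_t=A(W_{t-1})\operatorname{diag}(c_t)X,\qquad c_{ti}=y_i\,\lambda\big(y_if(x_i;W_{t-1})\big).$$
We call $c=(c_1,\dots,c_T)$ the *transcript*. For given labels there are $|\Lambda|^{nT}$ possible transcripts.

**Optimizers.** Training follows $W_t=W_{t-1}+\eta_tU_t$ for $t\le T$, with deterministic $\eta_t\ge0$. Put $\tau=\sum_t\eta_t$. Let $\theta=\sqrt{n/(md)}$, the natural size of a gradient entry.

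- *Steepest descent in $\ell_p$,* $2\le p\le\infty$. Entrywise, $U_t=\theta\,\psi(G_t/\theta)$, where $\psi(r)=\operatorname{sign}(r)|r|^\alpha$ and $\alpha=1/(p-1)$. The endpoints are gradient descent (GD) and sign descent.
- *Muon* (Jordan et al., 2024), with exact orthogonalization and momentum $\beta\in[0,1)$. Here $U_t=\operatorname{polar}(\sum_{q\le t}\beta^{t-q}G_q)$, where $\operatorname{polar}$ replaces each nonzero singular value by $1$.
- *Adam* (Kingma and Ba, 2015), with $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. Entrywise, with $0/0=0$,
$$U_t=\theta\,\frac{\sum_{q\le t}\pi_{tq}G_q}{(\sum_{q\le t}\nu_{tq}G_q^2)^{1/2}+\epsilon\theta}.$$
The bias-corrected weights $\pi_{tq}\propto\beta_1^{t-q}$ and $\nu_{tq}\propto\beta_2^{t-q}$ each sum to one over $q$. Thus $\epsilon$ is the stability constant relative to the gradient scale. For Adam we set $\alpha=0$.

**Conventions.** Throughout, $T,\tau\le d$ and $d$ is sufficiently large. Constants $C,C_0,n_0$ depend only on $\Lambda,p,\beta_1,\beta_2$. The symbol $\mathsf P$ stands for $d^C$. Both $C$ and $\mathsf P$ may change from line to line.

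**Threat model.** The attacker observes $W_T$ and knows the architecture, $n$, $\Lambda$ and the optimizer family. It does not observe $W_0$ or any intermediate iterate. Its computation is unrestricted.

## 3 A Multiscale Reconstruction Objective

We describe how a neuron moves (§3.1), construct tests that detect whether a direction is orthogonal to the data (§3.2), and combine the tests into an objective (§3.3). In this section $X\in\mathcal X$, and the optimizer is $\ell_p$ descent or Adam. Proofs are in Appendix A.

### 3.1 The displacement field

Let $\mathcal B$ be the set of $b\in\mathbb R^n$ with $\sqrt n\,|b(i)|\in\Lambda$ for all $i$. Call $b$ *full* if none of its entries is zero. Define
$$s(w)=\sigma'(Xw),\qquad b_{tk}(i)=c_{ti}\xi_{ik}/\sqrt n,\qquad g_{tk}(w)=\langle b_{tk},s(w)\rangle .$$
If $w_j^t$ is row $j$ of $W_t$, then $(G_t)_{jk}=\theta a_j\,g_{tk}(w_j^{t-1})$. For $r\in\mathbb R^t$ put
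$$V_t(r)=\psi(r_t)\qquad\text{or}\qquad V_t(r)=\frac{\sum_q\pi_{tq}r_q}{(\sum_q\nu_{tq}r_q^2)^{1/2}+\epsilon},$$
according to the optimizer. Since $V_t$ is odd,
$$w_j^T=w_j^0+\frac{a_j}{\sqrt m}\,\hat u_j,\qquad \hat u_{j,k}=\sqrt{\frac nd}\sum_t\eta_tV_t\big(g_{1k}(w_j^0),\dots,g_{tk}(w_j^{t-1})\big).\tag{1}$$
Let $u_c(w)\in\mathbb R^d$ be the expression for $\hat u_j$ with every $g_{qk}$ evaluated at $w$. Then $|u_c|\le\mathsf P$, and $u_c(w)$ depends on $w$ only through $Xw$.

### 3.2 Tests, and what they measure

Fix a smooth bounded function $H$ whose derivative is even, supported in $[-1,1]$, and nonincreasing on $[0,\infty)$. Then $\chi=-H''$ is odd and nonnegative on $[0,\infty)$. Choose $H$ so that $\chi\ge1$ on $[1/4,1/2]$. For an integer $J\ge1$ let $\mathcal H=\{2^{-1},\dots,2^{-J}\}$.

A *test of a candidate* $X'\in\mathcal X$ has two ingredients.

- A *direction* $v$: the normalized component orthogonal to $\operatorname{span}X'$ of some $x\in\mathcal Q\setminus\operatorname{span}X'$.
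- A *template* $(X'',b,k)$, where $X''\in\mathcal X$, $b\in\mathcal B$ is full, and $k\le d$.

With $g(w)=\langle b,\sigma'(X''w)\rangle$, define
$$F_h=H(g/h)\,\partial_vg\,\partial_kg,\qquad \phi_h=\langle v,w\rangle F_h-\partial_vF_h,\qquad \phi=\sum_{h\in\mathcal H}\sqrt h\,\phi_h .\tag{2}$$
There are at most $e^{\mathsf P}$ tests in total. The observable statistic and its population counterpart are
$$S(\phi)=\frac1{\sqrt m}\sum_ja_j\phi(w_j^T),\qquad \mu_c(\phi)=\mathbb E_{w\sim N(0,I_d)}\langle\nabla\phi(w),u_c(w)\rangle .$$

**Lemma 3.1 (Noise level).** *If $m\ge2^{20J}$, then with probability at least $1-Ce^{-d}$ every test satisfies $|S(\phi)-\mu_c(\phi)|\le\mathsf P\sqrt J$, where $c$ is the realized transcript.*

**Lemma 3.2 (Directions orthogonal to the data).** *If $Xv=0$, then $|\mu_c(\phi)|\le\mathsf P$ for every template and every transcript.*

**Lemma 3.3 (Directions that meet the data).** *Let $n\ge n_0$ and $\eta_1\ge1/d$, and suppose $c_1$ has no zero entry. For Adam suppose $\epsilon\le2^{-J}$. There is $k$ such that, whenever $\|Xv\|_\infty\ge d^{-4}$, the template $(X,b_{1k},k)$ gives*
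$$\mu_c(\phi)\ge\mathsf P^{-1}\sum_{h\in\mathcal H}h^{\alpha-1/2}-\mathsf P .$$

The signal comes from one coordinate of the first step. The main point of the proof is that the other coordinates and later steps cannot cancel it. Each of them either reinforces the signal or nearly averages out under a reflection across the hypersurface $\{g=0\}$.

### 3.3 The objective and its guarantee

The attack returns a minimizer $\hat X\in\mathcal X$ of
$$L_{\rm rec}(X')=\max\{S(\phi):\phi\text{ is a test of }X'\}.$$
The sum in Lemma 3.3 grows exponentially in $J$ when $p>3$ and equals $J$ when $p=3$. In both cases it eventually exceeds the noise, which grows as $\sqrt J$.

**Theorem 3.4 (Exact reconstruction).** *There are constants $n_0,C_0$ with the following property. Let $X\in\mathcal X$ be isolated, with $n\ge n_0$ and arbitrary labels, and let $\eta_1\ge1/d$. Suppose one of the following holds.*

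*(a) The optimizer is $\ell_p$ descent with $3<p\le\infty$, and $m\ge d^{C_0}$.*

*(b) The optimizer is Adam with $0\le\epsilon\le d^{-C_0}$, and $m\ge d^{C_0}$.*

*(c) The optimizer is $\ell_3$ descent, and $m\ge\exp(d^{C_0})$.*

*Then, for a choice of $J$ depending only on $d$ and the constants, the rows of $\hat X$ are exactly $\{x_1,\dots,x_n\}$ with probability at least $1-1/d$.*

## 4 How Much Can a Checkpoint Reveal? An Information Analysis

### 4.1 Maps with few branches

Training is a discontinuous function of $W_0$, because the transcript jumps. The next lemma shows that these jumps cost only the logarithm of the number of transcripts.

**Lemma 4.1 (Branching transport).** *Let $\{\Delta_c\}_{c\in\mathcal C}$ be a finite family of bounded $\frac12$-Lipschitz maps of a Euclidean space to itself. Let $Z$ have the standard Gaussian law $\gamma$, let $c(Z)\in\mathcal C$ be measurable, and let $Q$ be the law of $Z+\Delta_{c(Z)}(Z)$. Then*
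$$\mathrm{KL}(Q\|\gamma)\le2\log|\mathcal C|+\mathbb E\max_{c}\big(|\Delta_c(Z)|^2+2\|D\Delta_c(Z)\|_F^2\big).$$

### 4.2 Consequences, and why Muon resists

**Theorem 4.2 (Width-independent leakage).** *Let $X\in\mathcal X$, with arbitrary labels. Suppose one of the following holds.*

*(a) The optimizer is GD, Muon, or Adam with $1/d\le\epsilon\le1$, and $m\ge d^6$.*

*(b) The optimizer is $\ell_p$ descent with $2<p<3$, and $m\ge m_0$. Here $m_0$ depends on $d$, the step sizes and the constants.*

*Then the law of $W_T$ is within total variation distance $1/d$ of a law $Q$ satisfying*
$$\mathrm{KL}(Q\|\gamma)\le Cn\,(T+L^2\tau^2),$$
*where $L=1/\epsilon$ for Adam and $L=1$ otherwise.*

The reference law $\gamma$ does not depend on the data. Up to the total variation error, the checkpoint therefore carries $O(T+L^2\tau^2)$ bits per example, whereas a random input has $d-1$ bits.

For Muon, the polar map has no uniform Lipschitz constant, and the momentum matrix can be very ill conditioned once some examples are fitted. However, this ill conditioning lies in a factor that the transcript fixes, and that factor does not affect the bound.

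**Lemma 4.3 (Polar factors with a common right factor).** *If $B,B'\in\mathbb R^{m\times n}$ have full column rank and smallest singular value at least $\varsigma$, then for every $N\in\mathbb R^{n\times d}$,*
$$\|\operatorname{polar}(BN)-\operatorname{polar}(B'N)\|_F\le\sqrt2\,\|B-B'\|_F/\varsigma .$$

### 4.3 The threshold, and the vulnerability ordering

Say that training *leaks* if some attack returns exactly $\{x_1,\dots,x_n\}$ with probability tending to one. Say that it *hides* if every attack returning unit vectors $\hat x_1,\dots,\hat x_n$ satisfies
$$\mathbb E\,\frac1n\sum_i\max_l\langle x_i,\hat x_l\rangle^2\to0 .\tag{3}$$

**Theorem 4.4 (The $\ell_3$ threshold).** *Let $d\to\infty$ with $n_0\le n\le c_0d$. Let the inputs be independent and uniform on $\mathcal Q$, and let the labels be any function of the inputs. Suppose $\eta_1\ge1/d$ and $T+\tau^2=o(d)$. Then the following hold.*

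| Optimizer | Width | Outcome |
|---|---|---|
| GD; Muon | $m\ge d^6$ | hides |
| Adam with $1/d\le\epsilon\le1$ and $\tau/\epsilon=o(\sqrt d)$ | $m\ge d^6$ | hides |
| $\ell_p$ descent, $2<p<3$ | $m\ge m_0$ | hides |
| $\ell_3$ descent | $m\ge\exp(d^{C_0})$ | leaks |
| $\ell_p$ descent, $3<p\le\infty$ | $m\ge d^{C_0}$ | leaks |
| Adam with $\epsilon\le d^{-C_0}$ | $m\ge d^{C_0}$ | leaks |

*In the hiding cases, the left side of (3) is at most $C(T+L^2\tau^2+\log d)/d$.*

The optimizers that hide the data can still fit it.

**Proposition 4.5 (Equal training loss).** *Draw the data as in Theorem 4.4, with $n\le d^{1/5}$, and use the hinge loss $(\log d-q)_+$. If $m\ge d^6$ and $C\log d\le\eta_1\le\sqrt d$, then each optimizer in the table has zero training loss at $W_1$ with probability tending to one.*

In particular, take $T=1$, $\eta_1=C\log d$, and a common polynomial width. Then GD, Muon and Adam with $\epsilon=0$ all reach zero loss, and the ordering is
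$$\boxed{\ \textbf{Adam (leaks)}\ \succ\ \textbf{Muon and GD (hide)}.\ }$$

## 5 Discussion

In the setting studied here, the optimizer alone decides whether reconstruction is exact or impossible. This supports the thesis of Habani et al. (2026) that the optimizer is a privacy control. It also shows that their ordering depends on the regime. Their analysis concerns stationarity at limiting directions of homogeneous networks, so there is no conflict with their theorems.

Weight-specificity does not predict our outcomes. Every $\ell_p$ norm with $2\le p<\infty$ has maximal specificity, yet these norms fall on both sides of the threshold. What matters here is the regularity of the update as a function of the gradient. This also explains why increasing Adam's stability constant prevents reconstruction without adding noise.

The results have limits. They concern lazy training of one layer, binary inputs, and finitely many loss slopes. Hiding in the sense of (3) is not differential privacy and does not exclude membership inference. We give no polynomial bound on $m_0$ for $2<p<3$, and we have not optimized $C_0$. Finally, the attack is an exhaustive search, and we do not claim that an efficient attack exists.

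## A Proofs

Let $\kappa$ be the smallest positive element of $\Lambda$. Every $b\in\mathcal B$ has $|b|\le1$, and its nonzero entries have size at least $\kappa/\sqrt n$. Unless stated otherwise, $w\sim N(0,I_d)$.

For $X\in\mathcal X$ and $g=\langle b,s\rangle$, we have
$$\partial_vg=\sum_ib(i)\langle x_i,v\rangle\,s_i(1-s_i).\tag{4}$$
Since $\|X\|_{\rm op}\le\sqrt2$ and $|x_i|=1$, Cauchy–Schwarz gives $|\nabla g|\le|b|$. It also bounds every derivative of $g$ of order one to four, along unit vectors, by $C|b|$.

### A.1 Two helper lemmas

In distribution, $Xw=z'+z''$, where $z'\sim N(0,XX^\top-I/2)$ and $z''\sim N(0,I/2)$ are independent. Given $z'$, the $s_i$ are independent. The density $\rho_i$ of $s_i$ at the point $\sigma'(z)$ is $\pi^{-1/2}e^{-(z-z_i')^2}/\sigma''(z)$. Extended by zero, $\rho_i$ is smooth on $\mathbb R$. Since $1/\sigma''(z)\le4e^{|z|}$,
$$\|\rho_i\|_\infty\le Ce^{|z_i'|},\qquad\|\rho_i'\|_\infty\le Ce^{2|z_i'|},\qquad z_i'\sim N(0,\tfrac12).\tag{5}$$

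**Lemma A.1 (Densities).** *Let $X\in\mathcal X$, $b\in\mathcal B\setminus\{0\}$ and $g=\langle b,s(w)\rangle$.*

*(a) The density of $g$ is at most $C/|b|$.*

*(b) If $b'\in\mathcal B$ is not a multiple of $b$, then $(g,\langle b',s\rangle)$ has density at most $Cn$.*

*(c) If $b$ is full, $|\sum_ib(i)|\le2$ and $n\ge n_0$, then $\Pr(g\in I)\ge|I|/C$ for every interval $I\subset[-1,1]$.*

*(d) If $b$ is full, $n\ge3$ and $\|Xv\|_\infty\ge d^{-4}$, then $\Pr(|g|\le h,\ |\partial_vg|\le d^{-8})\le Ch/d$.*

*Proof.* (a) Write $M(Y)$ for the supremum of the density of $Y$. For independent real variables, $M(\sum_iY_i)^{-2}\ge e^{-1}\sum_iM(Y_i)^{-2}$ (Bobkov and Chistyakov, 2014). By (5) and Jensen's inequality, the density of $g$ given $z'$ is at most
$$C\Big(\sum_ib(i)^2e^{-2|z_i'|}\Big)^{-1/2}\le\frac C{|b|}\sum_i\frac{b(i)^2}{|b|^2}e^{|z_i'|}.$$
Take the expectation over $z'$.

(b) Some $2\times2$ minor of $(b,b')$ is nonzero. As $\Lambda$ is finite, its absolute value is at least $1/(Cn)$. Condition on $z'$ and on the other $n-2$ coordinates of $s$, and apply (5).

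(c) We have $|\mathbb Eg|=\frac12|\sum_ib(i)|\le1$. For a constant $R$, choose $w_*$ with $Xw_*=Rn^{-1/2}\operatorname{sign}(b)$ and $|w_*|^2\le2R^2$. For standard normal $Z$, the function $\delta\mapsto\mathbb E\sigma'(Z+\delta)-\frac12$ is odd and is at least $\delta/C$ on $[0,1]$. If $n\ge R^2$, it follows that $\mathbb Eg(w+w_*)\ge-1+\kappa R/C$. Fix $R$ so that this is at least $3$.

Since $g$ is $1$-Lipschitz, $g(w+w_*)$ has variance at most $1$. Chebyshev's inequality and Cauchy–Schwarz give
$$(3/4)^2\le\Pr\big(g(w+w_*)\ge1\big)^2\le e^{|w_*|^2}\Pr(g(w)\ge1).$$
The shift $-w_*$ gives the same bound for $\Pr(g\le-1)$. So $\Pr(g\le t)\in[1/C,1-1/C]$ for $|t|\le1$. With $\Phi$ the normal distribution function, Gaussian isoperimetry (Borell, 1975) gives
$$\Phi^{-1}(\Pr(g\le t+h))\ge\Phi^{-1}(\Pr(g\le t))+h\qquad(h\ge0),$$
and the claim follows.

(d) Put $r_i=b(i)s_i$ and $\omega_i=\langle x_i,v\rangle/b(i)$. By (4), $\partial_vg$ is a quadratic polynomial in $r$ with quadratic part $-\sum_i\omega_ir_i^2$. Relabel so that $|\omega_1|\ge d^{-4}$. Since
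$$2\omega_1=(\omega_1+\omega_2)+(\omega_1+\omega_3)-(\omega_2+\omega_3),$$
some pair $i\ne l$ has $|\omega_i+\omega_l|\ge\frac23d^{-4}$.

Condition on $z'$ and on the coordinates other than $i,l$. The pair $(r_i,r_i+r_l)$ has density at most $Cne^{|z_i'|+|z_l'|}$. The event $|g|\le h$ confines $r_i+r_l$ to an interval of length $2h$. For a fixed value of that sum, $\partial_vg$ is quadratic in $r_i$ with leading coefficient $-(\omega_i+\omega_l)$. Hence $|\partial_vg|\le d^{-8}$ confines $r_i$ to a set of measure at most $Cd^{-2}$. Averaging over $z'$, the probability is at most $Cnh/d^2\le Ch/d$. ∎

For $\mathcal N\subset\{1,\dots,t\}$ define $V_t^{\mathcal N}$ as follows. For Adam, keep only the numerator terms with $q\in\mathcal N$. For $\ell_p$ descent, take $V_t$ if $t\in\mathcal N$ and $0$ otherwise. In both cases:

- $V_t=V_t^{\mathcal N}+V_t^{\mathcal N^c}$;
- $V_t^{\mathcal N}$ is even in each $r_q$ with $q\notin\mathcal N$;
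- $V_t^{\mathcal N}(r)$ is a combination of the $r_q$, $q\in\mathcal N$, with nonnegative coefficients depending on $r$.

**Lemma A.2 (Relative continuity).** *For $R\ge1$ and $r,r'\in[-R,R]^t$, we have $|V_t^{\mathcal N}(r)|\le CR$ and, with $0/0=0$,*
$$|V_t^{\mathcal N}(r)-V_t^{\mathcal N}(r')|\le CR\sum_{q\le t}\min\Big\{1,\frac{|r_q-r_q'|}{|r_q|}\Big\}.$$

*Proof.* For $\psi$, boundedness is clear and settles the case $|r_t-r_t'|\ge|r_t|/2$. The other case follows from the mean value theorem.

For Adam put $z_q=\sqrt{\nu_{tq}}\,r_q$. Then $V_t^{\mathcal N}$ is a linear functional of $z/(|z|+\epsilon)$. Its squared norm is at most $\sum_q\pi_{tq}^2/\nu_{tq}\le C$, because $\beta_1^2<\beta_2$. Finally,
$$\Big|\frac z{|z|+\epsilon}-\frac{z'}{|z'|+\epsilon}\Big|\le2\min\Big\{1,\frac{|z-z'|}{|z|}\Big\},\qquad\frac{|z-z'|}{|z|}\le\max_q\frac{|r_q-r_q'|}{|r_q|}.\qquad∎$$

### A.2 Random datasets (Lemma 2.1)

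The constant column contributes a matrix of norm $n/d$ to $XX^\top$. For the other columns, the standard covariance estimate for independent subgaussian vectors applies. Together they give $X\in\mathcal X$ with probability $1-e^{-\Omega(d)}$ when $c_0$ is small.

For $\omega\in\mathbb R^n$ let $E_\omega=\{\xi\in\{\pm1\}^n:\big||\langle\omega,\xi\rangle|-1\big|>d^{-2}\}$. These sets are Boolean combinations of four halfspaces, so their class has VC dimension $O(n)$. By the VC inequality, for small $c_0$ and with probability $1-e^{-\Omega(d)}$, every $E_\omega$ that contains none of the $d-1$ random columns has uniform measure below $1/4$.

Suppose $\xi'/\sqrt d\in\mathcal Q$ is within $d^{-3}$ of $X^\top\omega$. Then $|\xi_k'-\sum_i\omega_i\xi_{ik}|\le d^{-2}$ for every $k$, so $E_\omega$ has measure below $1/4$. For any $i\ne l$, some two-dimensional face of $\{\pm1\}^n$ in directions $i,l$ therefore avoids $E_\omega$. On this face, $\langle\omega,\xi\rangle$ takes three values with consecutive gaps $2|\omega_i|$ and $2|\omega_l|$. Two of them are within $d^{-2}$ of the same sign, so $\min\{|\omega_i|,|\omega_l|\}\le d^{-2}$.

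Thus for some $i$, all entries other than $\omega_i$ have size at most $d^{-2}$. It follows that $|\xi_k'-\omega_i\xi_{ik}|\le nd^{-2}<1$ for all $k$, so $\xi'_k=\operatorname{sign}(\omega_i)\xi_{ik}$. The constant coordinate forces the sign to be positive. ∎

### A.3 The attack

Put $F=\sum_h\sqrt hF_h$, so that $\phi=\langle v,w\rangle F-\partial_vF$. Let $\Omega(w)=1+|\langle v,w\rangle|$. Differentiating (2) and summing geometric series gives
$$|F|\le C,\qquad|\partial_vF|\le C+C\max\{|g|,2^{-J}\}^{-1/2},\qquad|\nabla\phi|\le C4^J\Omega,\qquad\|\nabla^2\phi\|_{\rm op}\le C8^J\Omega .\tag{6}$$
It also gives
$$\nabla\phi_h=h^{-2}\chi(g/h)\,(\partial_vg)^2\,\partial_kg\,\nabla g+R_h,\qquad|R_h|\le C\,\Omega\,(1+h^{-1}\mathbf 1_{|g|\le h}).\tag{7}$$
By Lemma A.1(a), applied to the template's matrix, $g$ has density at most $C$. Therefore $\mathbb E(\partial_vF)^2\le CJ$. By Hölder's inequality, $\mathbb E|R_h|\le Ch^{-1/4}$.

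**Proof of Lemma 3.1.** Write $w_j=w_j^0$. Each union bound below is over at most $e^{\mathsf P}$ events, and we choose the deviations so that it fails with probability at most $e^{-d}$. With the same probability, $\max_j|w_j|\le C\sqrt{d+\log m}\le\mathsf Pm^{1/20}$.

By (1) and Taylor's theorem,
$$S(\phi)=\frac1{\sqrt m}\sum_ja_j\phi(w_j)+\frac1m\sum_j\langle\nabla\phi(w_j),\hat u_j\rangle+\mathrm{Rem}.$$
Since $|\hat u_j|\le\mathsf P$ and $2^J\le m^{1/20}$, (6) gives $|\mathrm{Rem}|\le\mathsf P8^Jm^{1/20-1/2}\le\mathsf P$.

In the first sum, split $\phi$ into $\langle v,w\rangle F$ and $-\partial_vF$. Both resulting sums are centered because $\sum_ja_j=0$. The first function has subgaussian norm at most $C$. The second has second moment at most $CJ$ and is bounded by $C2^{J/2}\le C\sqrt m$. The inequalities of Hoeffding and Bernstein bound the first sum by $\mathsf P\sqrt J$, uniformly over tests.

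Every iterate $w_j^q$ is within $\delta=\mathsf P/\sqrt m$ of $w_j$. Lemma A.2 therefore gives
$$|\hat u_j-u_c(w_j)|\le\mathsf P\sum_{q,l:\ b_{ql}\ne0}\min\{1,\delta/|g_{ql}(w_j)|\}.$$
For nonzero $b\in\mathcal B$, Lemma A.1(a) gives
$$\mathbb E\min\{1,\delta/|\langle b,s\rangle|\}\le\sqrt\delta\;\mathbb E|\langle b,s\rangle|^{-1/2}\le\mathsf Pm^{-1/4}.$$
By Hoeffding's inequality, the averages over $j$ obey a bound of the same form, uniformly over $b$. Replacing $\hat u_j$ by $u_c(w_j)$ thus changes the second sum by at most $\mathsf P4^Jm^{1/20-1/4}\le\mathsf P$.

Finally, for each fixed test and fixed transcript, $\langle\nabla\phi,u_c\rangle$ has subgaussian norm at most $\mathsf P4^J$. Its average over $j$ is within $\mathsf P4^J/\sqrt m\le\mathsf P$ of $\mu_c(\phi)$, uniformly over tests and transcripts. This includes the realized transcript. ∎

**Proof of Lemma 3.2.** We have $\nabla\phi=Fv+(\langle v,w\rangle-\partial_v)\nabla F$. Since $Xv=0$, the field $u_c$ is constant along lines parallel to $v$. On each such line, the second term has Gaussian mean zero by integration by parts. Hence $\mu_c(\phi)=\mathbb E[F\langle v,u_c\rangle]$, which has size at most $\mathsf P$. ∎

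**Proof of Lemma 3.3.** Since
$$\frac1d\sum_k\Big(\sum_ib_{1k}(i)\Big)^2=\frac{|X^\top c_1|^2}n\le2,$$
we can choose $k$ so that $b=b_{1k}$ satisfies the hypotheses of Lemma A.1(c). The template function is then $g=g_{1k}$. By (7) and the bound on $\mathbb E|R_h|$,
$$\mu_c(\phi)\ge\sqrt{\frac nd}\sum_{h\in\mathcal H}\sqrt h\sum_{t\le T,\ l\le d}\eta_tI_{tl}(h)-\mathsf P,\tag{8}$$
where
$$I_{tl}(h)=h^{-2}\,\mathbb E\big[\chi(g/h)\,K_l\,V_t(g_{1l},\dots,g_{tl})\big],\qquad K_l=(\partial_vg)^2\,\partial_kg\,\partial_lg .$$

*Step 1: the main term.* For $(t,l)=(1,k)$ the integrand is nonnegative. Apply Lemma A.1(c), and apply Lemma A.1(d) to both $v$ and $e_k$. With probability at least $h/C$, we have $g\in[h/4,h/2]$ and $|\partial_vg|,|\partial_kg|\ge d^{-8}$. On this event $\chi(g/h)\ge1$ and $V_1(g)\ge h^\alpha/5$; for Adam this uses $\epsilon\le h$. Hence
$$I_{1k}(h)\ge h^{\alpha-1}/\mathsf P.\tag{9}$$

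*Step 2: parallel terms reinforce it.* Fix any $(t,l)$. Let $\mathcal N$ be the set of $q\le t$ for which $b_{ql}$ is not a multiple of $b$. For $q\notin\mathcal N$ write $b_{ql}=\omega_qb$, so that $g_{ql}=\omega_qg$.

Suppose $\omega_q\ne0$. Since $c_{qi}/c_{1i}\ge0$, we must have $\xi_{il}=\operatorname{sign}(\omega_q)\xi_{ik}$ for all $i$. By (4), $\partial_lg=\operatorname{sign}(\omega_q)\partial_kg$. Thus, for every $q\notin\mathcal N$,
$$\chi(g/h)\,K_l\,g_{ql}=|\omega_q|\,(\partial_vg)^2(\partial_kg)^2\,g\,\chi(g/h)\ge0 .$$
So $V_t^{\mathcal N^c}$ contributes a nonnegative amount to $I_{tl}(h)$.

*Step 3: the remaining terms nearly cancel.* By (4), $K_l$ is a polynomial in $s$. We may therefore regard $g$, the $g_{ql}$, and $\Gamma=K_lV_t^{\mathcal N}(g_{1l},\dots,g_{tl})$ as functions on all of $\mathbb R^n$. The map
$$s\mapsto s^*=s-2\langle b,s\rangle e_1/b(1)$$
is a volume-preserving involution. It reverses the sign of $g$ and changes only $s_1$. Since $\chi$ is odd,
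$$2\,\mathbb E[\chi(g/h)\Gamma\mid z']=\int\chi(g/h)\Big\{[\Gamma(s)-\Gamma(s^*)]\rho_1(s_1)+\Gamma(s^*)[\rho_1(s_1)-\rho_1(s_1^*)]\Big\}\prod_{i>1}\rho_i(s_i)\,ds .$$
The integrand is supported where $|g|\le h$ and $s_2,\dots,s_n\in[0,1]$. There $|s|,|s^*|\le\mathsf P$ and $|s-s^*|\le\mathsf Ph$. For fixed $s_2,\dots,s_n$, the variable $s_1$ ranges over an interval of length at most $\mathsf Ph$. By (5), the second term in braces contributes at most $\mathsf Ph^2$ in absolute value after averaging over $z'$.

For the first term, the reflection only changes the signs of the arguments $g_{ql}$ with $q\notin\mathcal N$. This does not affect $V_t^{\mathcal N}$. Lemma A.2 therefore gives
$$|\Gamma(s)-\Gamma(s^*)|\le\mathsf P\Big(h+\sum_{q\in\mathcal N}\min\{1,h/|g_{ql}|\}\Big).$$
By Lemma A.1(a), Lemma A.1(b) and $|g_{ql}|\le\sqrt n$, the expectation of this bound over $\{|g|\le h\}$ is at most $\mathsf Ph^2\log(2/h)$. Together with Step 2,
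$$I_{tl}(h)\ge-\mathsf P\log(2/h).\tag{10}$$

In (8), use (9) for $(t,l)=(1,k)$ and (10) for every other pair. Since $\eta_1\ge1/d$ and $\sum_h\sqrt h\log(2/h)\le C$, the lemma follows. ∎

**Proof of Theorem 3.4.** Each $f(x_i;\cdot)$ is $1$-Lipschitz and has mean zero under $\gamma$. Hence, except with probability $2ne^{-(\log d)^2/2}$, all $|f(x_i;W_0)|<\log d$, and $c_1$ has no zero entry. Assume this event and the event of Lemma 3.1.

Every test of $X$ has $Xv=0$. By Lemma 3.2, $L_{\rm rec}(X)\le\mathsf P\sqrt J$.

Now suppose some $x_i$ is at distance at least $d^{-4}$ from $\operatorname{span}X'$. The direction $v$ defined by $X'$ and $x_i$ satisfies $\langle x_i,v\rangle\ge d^{-4}$. By Lemma 3.3,
$$L_{\rm rec}(X')\ge\mathsf P^{-1}\sum_{j=1}^J2^{j(1/2-\alpha)}-\mathsf P\sqrt J .$$
The quantities $\mathsf P$ do not depend on $J$, $m$ or $\epsilon$. Take $J=\lceil C_1\log d\rceil$ if $\alpha<1/2$, and $J=\lceil d^{C_1}\rceil$ if $\alpha=1/2$. For a large constant $C_1$, this gives $L_{\rm rec}(X')>L_{\rm rec}(X)$. Then choose $C_0$ so that the hypotheses of the theorem imply $m\ge2^{20J}$ and, for Adam, $\epsilon\le2^{-J}$.

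Every $x_i$ is therefore within $d^{-4}$ of $\operatorname{span}\hat X$. A unit vector in $\operatorname{span}X$ has the form $X^\top\omega$ with $|\omega|\le\sqrt2$, so it is within $\sqrt{2n}\,d^{-4}\le d^{-3}$ of $\operatorname{span}\hat X$. The two spans have the same dimension, so their largest principal angle gives the same bound in the other direction. By isolation, each row of $\hat X$ is a row of $X$. The $n$ rows of $\hat X$ are distinct, which proves the theorem. ∎

### A.4 The information bound

**Proof of Lemma 4.1.** The maps $\mathrm{id}\pm\Delta_c$ are bi-Lipschitz bijections, so the change-of-variables formula applies. For $\|B\|_{\rm op}\le\frac12$,
$$|\log\det(I+B)-\operatorname{tr}B|\le\sum_{k\ge2}\frac{|\operatorname{tr}B^k|}k\le\|B\|_F^2 .$$
Put
$$\delta_c(z)=\langle z,\Delta_c(z)\rangle-\operatorname{tr}D\Delta_c(z),\qquad\mathcal E_c(z)=\tfrac12|\Delta_c(z)|^2+\|D\Delta_c(z)\|_F^2 .$$
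Let $q_c$ be the density of $Z+\Delta_c(Z)$ with respect to $\gamma$. Almost everywhere,
$$\log q_c(z+\Delta_c(z))=\langle z,\Delta_c\rangle+\tfrac12|\Delta_c|^2-\log\det(I+D\Delta_c)\le\delta_c+\mathcal E_c .$$
Changing variables by $\mathrm{id}-\Delta_c$ instead gives
$$1=\mathbb E\big[e^{\langle Z,\Delta_c\rangle-|\Delta_c|^2/2}\det(I-D\Delta_c)\big]\ge\mathbb E\,e^{\delta_c-\mathcal E_c}.$$
Summing over $c$ and applying Jensen's inequality yields $\mathbb E\max_c(\delta_c-\mathcal E_c)\le\log|\mathcal C|$.

Let $Y=Z+\Delta_{c(Z)}(Z)$. With respect to the product of the uniform law on $\mathcal C$ and $\gamma$, the pair $(c(Z),Y)$ has density at most $|\mathcal C|\,q_c(y)$. By data processing,
$$\mathrm{KL}(Q\|\gamma)\le\log|\mathcal C|+\mathbb E\log q_{c(Z)}(Y)\le2\log|\mathcal C|+2\,\mathbb E\max_c\mathcal E_c .\qquad∎$$

**Proof of Lemma 4.3.** The matrices $M=BN$ and $M'=B'N$ have the same row space. With $E=(B'-B)B^+$ and $E'=(B'-B)B'^+$, we have $M'-M=EM=E'M'$.

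Take compact singular value decompositions $M=\sum_i\varsigma_iu_iv_i^\top$ and $M'=\sum_l\varsigma_l'u_l'v_l'^\top$. Let $\Pi$ project onto the orthogonal complement of the $u_l'$. Expanding the square, and using the equality of the row spaces,
$$\|\operatorname{polar}M-\operatorname{polar}M'\|_F^2=\sum_{i,l}\big(\langle v_i,v_l'\rangle-\langle u_i,u_l'\rangle\big)^2+\sum_i|\Pi u_i|^2 .$$
Evaluating $u_l'^\top(M'-M)v_i-u_i^\top(M'-M)v_l'$ in two ways gives
$$(\varsigma_i+\varsigma_l')\big(\langle v_i,v_l'\rangle-\langle u_i,u_l'\rangle\big)=\varsigma_i\,u_l'^\top Eu_i-\varsigma_l'\,u_i^\top E'u_l' .$$
So each term of the double sum is at most $(u_l'^\top Eu_i)^2+(u_i^\top E'u_l')^2$. Applying $\Pi$ to $(M'-M)v_i=\varsigma_iEu_i$ gives $\Pi u_i=-\Pi Eu_i$. The total is therefore at most $\|E\|_F^2+\|E'\|_F^2\le2\|B-B'\|_F^2/\varsigma^2$. ∎

**Proof of Theorem 4.2(a).** Fix a transcript $c$, and run the optimizer with these coefficients whatever the network outputs are. Call this the *frozen run*. Its update $U_t$ is a function of the matrices $A_q=A(W_{q-1})$, $q\le t$. We first show, after a modification for Muon, that
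$$\|U_t\|_F\le C\sqrt n,\qquad\|U_t-U_t'\|_F^2\le CL^2\sum_{i\le n}\sum_{q\le t}\omega_{qi}\,|(A_q-A_q')e_i|^2 .\tag{11}$$
Here the weights $\omega_{qi}\ge0$ depend only on $c$ and $t$, and $\sum_q\omega_{qi}=1$.

*GD.* This follows from $\|X\|_{\rm op}\le\sqrt2$ and $\|A_t\|_F\le\sqrt n$.

*Adam.* As in Lemma A.2, each entry of $U_t$ is $\theta$ times a bounded linear functional of $z/(|z|+\epsilon\theta)$, where $z_q=\sqrt{\nu_{tq}}(G_q)_{jk}$. That map is bounded by $1$ and is $1/(\epsilon\theta)$-Lipschitz. This gives (11) with $\omega_{qi}=\nu_{tq}$.

*Muon.* Put $\bar c_i=\sum_q\beta^{t-q}c_{qi}$ and $\omega_{qi}=\beta^{t-q}c_{qi}/\bar c_i$. These weights are nonnegative because $y_ic_{qi}\ge0$. If $\bar c_i=0$, put all the weight on $q=1$. The momentum matrix equals $\bar AN$, where $\bar Ae_i=\sum_q\omega_{qi}A_qe_i$ and $N=\operatorname{diag}(\bar c)X$.

Let $\mu_1=\mathbb E\sigma''(Z)>0$ for standard normal $Z$. By Lemma 4.3, the map $\bar A\mapsto\operatorname{polar}(\bar AN)$ is $C$-Lipschitz on $\{\sigma_{\min}(\bar A)\ge\mu_1/4\}$. Extend it to all matrices by Kirszbraun's theorem, and project the result onto the Frobenius ball of radius $\sqrt n$. The modified rule satisfies (11).

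This modification rarely matters. By Gaussian integration by parts, $s(w)-\mu_1Xw$ is uncorrelated with $Xw$. Hence
$$\mathbb EA_1^\top A_1=\mathbb Ess^\top\succeq\mu_1^2XX^\top\succeq\tfrac12\mu_1^2I .$$
Also $\mathbb E\|A_1^\top A_1-\mathbb EA_1^\top A_1\|_F^2\le n^2/m$. So $\sigma_{\min}(A_1)\ge\mu_1/2$ with probability at least $1-1/d$. Since $\|W_q-W_0\|_F\le\tau\sqrt n$, we always have $\|\bar A-A_1\|_F\le n\tau/\sqrt m\le1/d$. On the event above, the modified and original rules agree throughout the run.

*Conclusion.* Regard $W_t-W_0$ in the frozen run as a function of $W_0$. We show by induction that it is $\frac12$-Lipschitz. If this holds before step $t$, then each map $W_0\mapsto A_qe_i$ with $q\le t$ is $m^{-1/2}$-Lipschitz. By (11), each $U_q$ is $CL\sqrt{n/m}$-Lipschitz. So $W_t-W_0$ has Lipschitz constant at most $CL\tau\sqrt{n/m}\le\frac12$.

The Jacobian of $A_qe_i$ has rank at most $m$ and operator norm at most $m^{-1/2}$. Its Frobenius norm is therefore at most $1$. Apply (11) to difference quotients in each coordinate direction and sum. This gives $\|DU_t\|_F^2\le CL^2n$ almost everywhere.

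Thus $\Delta_c=W_T-W_0$ satisfies $|\Delta_c|^2+2\|D\Delta_c\|_F^2\le CL^2\tau^2n$. Apply Lemma 4.1, taking $c(W_0)$ to be the transcript of the actual run. There are $|\Lambda|^{nT}$ branches, and $W_0+\Delta_{c(W_0)}(W_0)$ equals the actual checkpoint with probability at least $1-1/d$. ∎

**Proof of Theorem 4.2(b).** Here $\frac12<\alpha<1$. Let $m\to\infty$ with everything else fixed. There are finitely many datasets and transcripts, so all limits are uniform over them. Choose $\zeta$ and $\vartheta$ with
$$2-2\alpha<1/\zeta<\vartheta<1,$$
and put $h=m^{-\zeta}$. Replace $\psi$ by the continuous function $\psi_h$ that is linear on $[-h,h]$ and equals $\psi$ elsewhere. Then $0\le\psi_h'(r)\le\min\{h^{\alpha-1},|r|^{\alpha-1}\}$ almost everywhere.

In a frozen run with $\psi_h$, each neuron evolves as a function of its own initial value. Its displacement is uniformly $O(m^{-1/2})$. By induction on $t$, the displacement has Lipschitz constant $O(m^{-1/2}h^{\alpha-1})=o(1)$. In particular, $\Delta_c=W_T-W_0$ is $\frac12$-Lipschitz for large $m$.

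By a change of variables, the density of $w_j^t$ with respect to $N(0,I_d)$ is at most $2e^{o(1)|w|}$. Each fixed finite $L^q$ norm of this density is eventually at most $3$. Hölder's inequality and Lemma A.1(a) then give, whenever $b_{tk}\ne0$,
$$\mathbb E\,|g_{tk}(w_j^{t-1})|^{-\vartheta}\le C|b_{tk}|^{-\vartheta}.\tag{12}$$

By (12) and Markov's inequality, the probability that any of these arguments falls in $[-h,h]$, in any frozen run, is $O(mh^\vartheta)=o(1)$. Arguments with $b_{tk}=0$ vanish, and $\psi_h(0)=\psi(0)$. So with probability $1-o(1)$, the actual checkpoint is $W_0+\Delta_{c(W_0)}(W_0)$.

Next, the chain rule gives
$$\|DU_t\|_F^2\le\frac{Cn}{md}\sum_j\ \sum_{k:\ b_{tk}\ne0}|b_{tk}|^2\,|g_{tk}(w_j^{t-1})|^{2\alpha-2}.$$
By (12) and Jensen's inequality, the right side has mean at most $Cn$. It is an average of independent variables indexed by $j$. They are uniformly integrable, because $\vartheta>2-2\alpha$. The average therefore differs from its mean by $o(1)$ in $L^1$. As there are finitely many transcripts, $\mathbb E\max_c\|DU_t\|_F^2\le Cn$ for large $m$.

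Finally, $|\psi_h(r)|\le1+|r|$ and $\|G_t\|_F\le\sqrt{2n}$ give $\|U_t\|_F\le C\sqrt n$. Since $\|D\Delta_c\|_F^2\le\tau\sum_t\eta_t\|DU_t\|_F^2$, Lemma 4.1 completes the proof. ∎

**Proof of Theorem 4.4.** The leaking cases follow from Lemma 2.1 and Theorem 3.4.

For the hiding cases, replace the conditional law of $W_T$ by the law $Q$ of Theorem 4.2 when $X\in\mathcal X$, and by $\gamma$ otherwise. This changes the joint law of $(X,W_T)$ by at most $2/d$ in total variation. The new joint law has divergence at most $Cn(T+L^2\tau^2)$ from the law under which $W_T\sim\gamma$ is independent of $X$.

For a fixed unit vector $\hat x$, we have $d\langle x_i,\hat x\rangle^2\le2+2Y^2$, where $Y$ is a Rademacher sum of variance at most one. Hence $\mathbb E\exp(d\langle x_i,\hat x\rangle^2/8)\le e^{1/4}\sqrt2\le2$. Under the independent law, it follows that
$$\mathbb E\exp\Big(\frac d8\sum_i\max_l\langle x_i,\hat x_l\rangle^2\Big)\le(2n)^n .$$
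The Donsker–Varadhan inequality now bounds the left side of (3) by
$$\frac8d\big(C(T+L^2\tau^2)+\log(2n)\big)+\frac2d .\qquad∎$$

### A.5 Equal training loss (Proposition 4.5)

Put $\Sigma=XX^\top$ and $A=A(W_0)$. With probability tending to one, $\|\Sigma-I\|_F\le n\log d/\sqrt d$ and all $|f(x_i;W_0)|<\log d$. In particular $c_1=y$. By Taylor's theorem,
$$y_if(x_i;W_1)=y_if(x_i;W_0)+\eta_1\Gamma_i+o(1),\qquad\Gamma_i=y_i\langle Ae_i,U_1x_i\rangle .$$
It suffices to show that $\min_i\Gamma_i\ge1/C$.

*Muon.* Let $B=A\operatorname{diag}(y)\Sigma^{1/2}$. Then $U_1=\operatorname{polar}(B)\Sigma^{-1/2}X$ and $\|B\|_{\rm op}\le\sqrt{2n}$. Therefore
$$\Gamma_i=\big[\Sigma^{-1/2}(B^\top B)^{1/2}\Sigma^{1/2}\big]_{ii}\ge\sigma_{\min}(B)-C\sqrt n\,\|\Sigma-I\|_F .$$
The proof of Theorem 4.2(a) gives $\sigma_{\min}(B)\ge1/C$ with probability tending to one. The last term is $o(1)$.

*The entrywise optimizers.* Put $\zeta_{ik}=y_i\xi_{ik}$. Then
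$$\Gamma_i=\frac1{md}\sum_{j,k}\sqrt n\,\zeta_{ik}\,s_i(w_j)\,V_1\Big(n^{-1/2}\sum_l\zeta_{lk}s_l(w_j)\Big),$$
and every summand has size at most $n$. We make three replacements. With probability tending to one, each changes every $\Gamma_i$ by $o(1)$.

1. Replace the average over $j$ by its expectation, using Hoeffding's inequality.
2. Replace $Xw\sim N(0,\Sigma)$ by an independent $N(0,I_n)$ vector. By Pinsker's inequality, the error is at most $Cn\|\Sigma-I\|_F$.
3. Replace the average over $k$ by the expectation over uniform signs $\zeta_1,\dots,\zeta_n$. Hoeffding's inequality and a union bound over $i$ and the $2^n$ labelings give an error of $O(n\sqrt{(n+\log d)/d})$. This also covers the constant column.

Now the variables $Y_l=\zeta_ls_l$ are independent, identically distributed, symmetric and bounded, with variance at least $1/4$. Put $\bar Y=n^{-1/2}\sum_lY_l$. By exchangeability,
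$$\sqrt n\,\mathbb E[Y_iV_1(\bar Y)]=\mathbb E[\bar YV_1(\bar Y)] .$$
The function $rV_1(r)$ is nonnegative, and it is at least $1/C$ for $|r|\ge1/4$; for Adam this uses $\epsilon\le1$. The Paley–Zygmund inequality gives $\Pr(|\bar Y|\ge1/4)\ge1/C$. Hence $\min_i\Gamma_i\ge1/C$. ∎
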